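# A short proof of the $\Omega(T^{-3/2})$ lower bound for heavy ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that heavy ball, started at rest with any predetermined nonnegative steps and momenta in $[0,1]$, has worst-case last-iterate error $\Omega(LR^2/T^{3/2})$ on convex $L$-smooth functions with initial distance at most $R$. For momenta in $[0,1)$ this is the main theorem of [1]. As there, the hard objective is a static Huber chain in at most $T+1$ dimensions. The two difficult parts of the earlier proof are replaced by elementary arguments. The local square-root bound follows from the pigeonhole principle and one self-bounding inequality. The checkpoints are chosen by a random threshold, whose expected cost is a sum of one-variable integrals. No lemma from earlier work is assumed.

## 1 Main result

For $\delta>0$, let $\phi_\delta(z)=\int_0^z\min\{\max\{u,0\},\delta\}\,du$ be the one-sided Huber function. A *Huber chain*, in the form of [2, Section 3], is a function

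$$f(x)=\frac14\sum_{i=1}^{d-1}\phi_{\delta_i}\big(x^{(i)}-x^{(i+1)}-c_i\big)+\frac12\phi_{\delta_d}\big(x^{(d)}-c_d\big),\qquad c_i\ge0. \tag{1}$$

**Theorem 1.** *The following holds with an absolute constant $c>0$. Fix an integer $T\ge1$, numbers $L,R>0$, and a schedule $\eta_t\ge0$, $\beta_t\in[0,1]$ for $0\le t<T$. Then in some dimension $d\le T+1$ there are a differentiable convex $L$-smooth $f$, a minimizer $x_\star$, and a point $x_0$ with $\|x_0-x_\star\|\le R$, such that the iteration*

$$x_{-1}=x_0,\qquad x_{t+1}=x_t-\eta_t\nabla f(x_t)+\beta_t(x_t-x_{t-1})$$

*ends with*

$$f(x_T)-f(x_\star)\ge\frac{cLR^2}{T^{3/2}}.$$

*One can take $f$ to be a rescaled Huber chain.*

This contains [1, Theorem 1] and also permits $\beta_t=1$. Our numerical value of $c$ is smaller. The objective is chosen after the schedule, and adaptive schedules are not covered. The expected $O(T^{-3/2})$ rate of He and Zhang [6] belongs to a different setting, with random schedules whose momenta may exceed one.

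Huber chains are due to Jung, Cho and Yun [3]. Ma and Zhang [2] adapted them to momentum, and Lemma 1 below reproves their construction. We keep the plan of [1]: prove a local square-root bound, use it to treat a block of steps as one checkpoint, and select among the blocks. The simplification is in three places.

- **The local bound.** The proof in [1] interpolates between integer intervals, passes to a Stieltjes measure, and constructs a test function as the Neumann series of an integral operator. We keep its parabolic window and its splitting into bands. The rest is replaced by finite sums and the choice of two sparsely occupied intervals.
- **The selection.** The proof in [1] adapts an extremal argument from [2, 3] based on compactness, log-submodularity and perturbation of tight sets. We keep the blocks whose weight exceeds a random threshold. For gradient descent, selecting the largest steps appears in [4] and [3, Appendix E], and Jeong and Hong [5] average over thresholds with a power weight. Here a tangent-line inequality separates the cost into one term per block, so the average is computed directly.
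- **The momentum.** Our local bound allows unequal time increments, so the momentum-removal lemma of [2] is not needed.

We take $L=R=1$ until the end of Section 6.

## 2 A square-root bound from sliding windows

Let $F_0\le\dots\le F_N$ and $p_0,\dots,p_{N-1}\in[1/2,1]$, with $N\ge1$. For integers $0\le a<b\le N$, put

$$S_{a,b}=F_b-F_a,\qquad n_{a,b}=\sum_{a\le t<b}p_t,\qquad A_{a,b}=\sum_{a\le t<b}p_t(F_t-F_a).$$

In the application, $F_t$ is a cumulative step size and $v_t$ below is a normalized speed attained by some chain.

**Theorem 2.** *Suppose that $0<v_0\le\dots\le v_N$ and*

$$\frac{v_b}{v_a}\ge\min\left\{\frac{S_{a,b}}8,\ \frac{n_{a,b}S_{a,b}}{4+2A_{a,b}}\right\}\qquad(0\le a<b\le N). \tag{2}$$

*Then $F_N-F_0\le C_0\sqrt N\,v_N/v_0$, where $C_0=250000$.*

Normalize $v_0=1$. For adjacent indices, (2) gives

$$F_t-F_{t-1}\le 8v_t/v_{t-1}. \tag{3}$$

Sections 2.1 and 2.2 treat the case $v_N\le1+\varepsilon$, where $\varepsilon=1/48$. Section 2.3 removes this restriction.

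### 2.1 The window inequality

Put $y_t=(F_t-F_0)/128$. By (3), consecutive points $y_t$ are less than $1/2$ apart. We count them with multiplicity. For $0\le s\le y_N$, let $i(s)$ be the first index with $y_{i(s)}\ge s$, and let $g(s)=y_{i(s)}-s\in[0,1/2)$ be the overshoot.

For $0\le s\le y_N-1$, take $a=i(s)$ and $b=i(s+1)$. Then $a\le t<b$ exactly when $y_t\in[s,s+1)$. Define

$$n(s)=n_{a,b},\qquad \Delta(s)=v_b-v_a,\qquad V(s)=\sum_{a\le t<b}p_t(y_t-s)(s+1-y_t).$$

The function $V$ is Lipschitz, and $0\le V\le n/4$.

Since $64\le S_{a,b}\le256$, the first entry of the minimum in (2) exceeds $v_b/v_a$. The second entry is therefore at most $v_b/v_a$. Using $1-v_a/v_b\le\Delta(s)$, we get

$$\sum_{a\le t<b}p_t(F_a+F_b-2F_t)=n_{a,b}S_{a,b}-2A_{a,b}\le4+256\,n(s)\Delta(s).$$

Divide by $128$, and substitute $y_a=s+g(s)$ and $y_b=s+1+g(s+1)$. Apart from finitely many $s$, we have $V'(s)=\sum_{a\le t<b}p_t(2y_t-2s-1)$, so

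$$V'(s)\ge n(s)\big(g(s)+g(s+1)\big)-\frac1{32}-2n(s)\Delta(s). \tag{4}$$

We integrate this over $[s,s+2]$, where $s\le y_N-3$. The interval $U=[s+1,s+2)$ contains some number $k\ge1$ of the points $y_t$. They cut it into at most $k+1$ pieces, and on each piece $g$ is at least the distance to the right endpoint. Cauchy–Schwarz gives $\int_Ug\ge1/(2k+2)$. Also $n(u)+n(u-1)\ge k/2$ for $u\in U$. The first term on the right of (4) therefore integrates to at least

$$\int_U\big(n(u)+n(u-1)\big)g(u)\,du\ge\frac{k}{4(k+1)}\ge\frac18 .$$

It follows that

$$V(s+2)\ge V(s)+\frac1{16}-2\int_s^{s+2}n\Delta\qquad(0\le s\le y_N-3). \tag{5}$$

### 2.2 Two sparse intervals

Let $K=\lfloor y_N/12\rfloor$. We show that $K\le2\sqrt N$, and may assume $K\ge1$.

Cut $[0,12K)$ into $3K$ intervals of length four. Together they contain at most $N$ points. Choose $[\alpha,\alpha+4)$ among the first $K$ and $[\omega,\omega+4)$ among the last $K$, each containing at most $\nu=N/K$ points. Then $\omega-\alpha\ge4K$, and $n\le\nu$ on $[\alpha,\alpha+3]\cup[\omega,\omega+3]$.

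Let $n_*$ be the maximum of $n$ on $[\alpha,\omega+2]$. The integral of $\Delta$ telescopes:

$$\int_\alpha^{\omega+2}\Delta=\int_{\omega+2}^{\omega+3}v_{i(s)}\,ds-\int_\alpha^{\alpha+1}v_{i(s)}\,ds\le\varepsilon .$$

Starting from any $s\in[\alpha,\omega+2]$, iterate (5) until the argument lies in $[\omega,\omega+2]$, where $V\le\nu/4$. This gives

$$V(s)+\frac{\max\{\omega-s,0\}}{32}\le\frac\nu4+2\varepsilon n_*. \tag{6}$$

Inequality (6) also bounds $n_*$ itself. Each point $y_t\in[s,s+1)$ contributes $p_t/6$ to $\int_{s-1}^{s+1}V$. Hence, for $s\in[\alpha+1,\omega+1]$,

$$n(s)\le6\int_{s-1}^{s+1}V\le3\nu+24\varepsilon n_*=3\nu+\frac{n_*}2 .$$

On the rest of $[\alpha,\omega+2]$ we have $n\le\nu$. Thus $n_*\le6\nu$.

Now (6) at $s=\alpha$ gives $K/8\le\nu/2=N/(2K)$, so $K\le2\sqrt N$. Therefore

$$F_N-F_0\le128\cdot12(K+1)\le4608\sqrt N. \tag{7}$$

### 2.3 Arbitrary growth

Let $\Lambda=v_N$ be arbitrary. Group the indices by the value of $\lfloor48(v_t-1)\rfloor$. This gives at most $48\Lambda$ runs of consecutive indices. On each run $v$ grows by a factor at most $1+\varepsilon$, so (7) applies. By (3), a step from one run to the next increases $F$ by at most $8+8(v_t-v_{t-1})$. Altogether,

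$$F_N-F_0\le48\Lambda\big(4608\sqrt N+8\big)+8\Lambda\le C_0\Lambda\sqrt N .$$

This proves Theorem 2. $\square$

## 3 Static chains and blocks

A Huber chain is convex and nonnegative, and it vanishes at $x_\star=0$. It is 1-smooth because each $\phi_\delta'$ is 1-Lipschitz and $\frac14\sum_{i<d}(u_i-u_{i+1})^2+\frac12u_d^2\le\|u\|^2$ for all $u\in\mathbb R^d$. We always start at $x_0=e_1$.

Replacing $\beta_0$ by $0$ and $x_{-1}$ by $0$ does not change $x_0,\dots,x_T$. We do so, and regard the initial displacement as an update with index $-1$. We also set $\beta_T=0$.

For $-1\le s\le t\le T$, define

$$p_{s,t}=\prod_{s<r\le t}\beta_r,\qquad \ell_{s,t}=\sum_{s\le r<t}p_{s,r},\qquad m_s=\ell_{s,T}.$$

Under momentum alone, a unit velocity in update $s$ becomes $p_{s,t}$ in update $t$ and covers the distance $\ell_{s,t}$ between times $s$ and $t$. We have $1\le\ell_{s,t}\le t-s$ for $s<t$, and

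$$\ell_{a,t}=\ell_{a,s}+p_{a,s}\ell_{s,t}\qquad(a\le s\le t). \tag{8}$$

Finally, put

$$W_{a,b}=\sum_{a<s\le b}\eta_sp_{s,b},\qquad E_{a,b}=\sum_{a<s<b}\eta_s\ell_{s,b},\qquad H_{a,b}=\sum_{a<s<b}\eta_sm_s .$$

**Lemma 1 (Attainable speeds).** *There are numbers $q_{-1}=1$ and $q_0,\dots,q_{T-1}\ge0$ such that, for $-1\le a<b<T$,*

$$q_b\ge\beta_bq_{b-1},\qquad q_b\ge q_aW_{a,b}\min\left\{\frac14,\frac{\ell_{a,b}}{4+2E_{a,b}}\right\}. \tag{9}$$

*Whenever $q_a>0$, some Huber chain of dimension at most $T+1$ has*

$$f(x_T)\ge\frac{(q_am_a)^2}{4(1+H_{a,T})}. \tag{10}$$

*Proof.* Define $q_b$ recursively as the largest of the right sides in (9). Call (1) without its last term an *open chain*. In a run on an open chain, the last coordinate $\xi_t$ is never pushed downward, so $0=\xi_{-1}\le\xi_0\le\cdots$.

We claim that whenever $q_a>0$, some open chain of dimension $d\le a+2$ has $\xi_{a+1}-\xi_a\ge q_a$. For $a=-1$, the zero function on $\mathbb R$ works.

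Given such a chain, append one of the terms

$$\tfrac14\phi_\delta(z),\quad z=x^{(d)}-x^{(d+1)}-\xi_a,\qquad\text{or}\qquad\tfrac12\phi_\delta(z),\quad z=x^{(d)}-\xi_a .$$

The first is a link to a new coordinate, and the second closes the chain. Let $z_t$ be the value of $z$ in the new run. Since $\xi_t\le\xi_a$ for $t\le a$, the new term has zero gradient through time $a$. The iterates through $x_{a+1}$ are therefore unchanged, with the new coordinate equal to zero. In particular $z_a=0$ and $z_{a+1}\ge q_a$.

For $t>a$, the old terms can only push $z$ upward, and the new term reduces its velocity by at most $\eta_t\delta/2$. In both cases,

$$z_{t+1}-z_t\ge\beta_t(z_t-z_{t-1})-\eta_t\delta/2 .$$

Comparing with the recursion in which equality holds gives

$$z_t\ge\zeta_t:=q_a\ell_{a,t}-\tfrac\delta2E_{a,t}\qquad(a<t\le T).$$

For a link, fix $b$ with $a<b<T$ and take $\delta=q_a\min\{1,\,2\ell_{a,b}/(2+E_{a,b})\}$. Then $\zeta_{a+1}\ge\delta$ and $\zeta_b\ge\delta$. Once an increment of $\zeta$ is nonpositive, all later ones are too. Hence $z_t\ge\zeta_t\ge\delta$ for all $a<t\le b$. At each of these times the new coordinate receives the push $\eta_t\delta/4$, so its velocity in update $b$ is $\delta W_{a,b}/4$. This attains the second right side in (9). The first is attained by keeping the chain for $b-1$. The claim follows by induction.

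For the closing term, take $\delta=q_am_a/(1+H_{a,T})$. Since $\phi_\delta(z)\ge\delta z-\delta^2/2$ and $\zeta_T=q_am_a-\delta H_{a,T}/2$,

$$f(x_T)\ge\frac{\delta q_am_a}2-\frac{\delta^2}4(1+H_{a,T}),$$

which is (10). $\square$

For $a<s<t$, identity (8) shows that $\ell_{a,t}/\ell_{s,t}$ is nonincreasing in $t$. Thus $\ell_{s,b}/\ell_{a,b}\le m_s/m_a$ for $a<s<b$, and so $E_{a,b}/\ell_{a,b}\le H_{a,b}/m_a$. Since $\ell_{a,b}\ge1$, (9) implies

$$q_b\ge\frac{q_am_aW_{a,b}}{2(2m_a+H_{a,b})}. \tag{11}$$

**Lemma 2 (Blocks).** *The indices $-1,\dots,T-1$ split into consecutive blocks $I_j=[a_j,b_j]$, $0\le j\le J$, with $I_0=\{-1\}$ and the following properties. Write $\mu_j=m_{a_j}\ge1$, and write $p_t=p_{a_j,t}$ for $t\in I_j$. Then $\sum_j\mu_j\le80T$, and for $t\in I_j$,*

$$t-a_j\le\mu_j/20,\qquad \tfrac12\le p_t\le1,\qquad \tfrac{19}{20}\mu_j\le p_tm_t\le\mu_j. \tag{12}$$

*Proof.* Put $a_0=-1$. Let $a_{j+1}$ be the first $t>a_j$ with $t-a_j>\mu_j/20$ or $p_{a_j,t}<1/2$. Because $\beta_0=\beta_T=0$, we have $a_1=0$, and the process ends at $a_{J+1}=T$. By (8),

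$$0\le\mu_j-p_{a_j,t}m_t\le t-a_j\qquad(a_j\le t\le T),$$

which gives (12). At $t=a_{j+1}$, either stopping condition yields $\mu_j\le20|I_j|+\mu_{j+1}/2$, where $\mu_{J+1}=m_T=0$. Summing over $j$ gives $\sum_j\mu_j\le40(T+1)\le80T$. $\square$

## 4 One checkpoint per block

Define

$$M_j=q_{b_j}m_{b_j},\qquad B_j=20C_0\mu_j^{3/2},\qquad w_j=\mu_j\sum_{t\in I_j}\frac{\eta_t}{p_t}\quad(j\ge1),\qquad\kappa=\frac{e^{3/2}}2 .$$

Then $M_0=1$. By (12), $\eta_tm_t\le\mu_j\eta_t/p_t$ on $I_j$, so block $j$ contributes at most $w_j$ to any sum $H_{a,b}$.

**Lemma 3 (Block transfer).** *For $0\le i<j\le J$,*

$$M_j\ge\frac{M_iw_j}{\kappa\big(B_i+B_j+\sum_{i<l<j}w_l\big)}. \tag{13}$$

*Proof.* Assume $M_iw_j>0$, and write $G$ for the sum in parentheses. For $t\in I_j$, put $v_t=q_t/p_t$ and $F_t=\sum_{s=a_j}^t\eta_s/p_s$, with $F_{a_j-1}=0$. Inside the block $p_{s,t}=p_t/p_s$. In the notation of Section 2, for $a<b$ in $I_j$ this gives

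$$W_{a,b}=p_bS_{a,b},\qquad\ell_{a,b}=n_{a,b}/p_a,\qquad E_{a,b}=A_{a,b}.$$

Hence (9) and $p_a\ge1/2$ show that $v$ is nondecreasing and satisfies (2) wherever it is positive.

Let $b=b_j$. Let $\tau$ be the first index in $I_j$ with $\mu_jF_\tau\ge B_j$, or let $\tau=b$ if there is none. In both cases $F_\tau>0$ and $\mu_jF_{\tau-1}<B_j$.

Apply (11) from $b_i$ to $\tau$. We have $2m_{b_i}\le4\mu_i\le B_i$, so $2m_{b_i}+H_{b_i,\tau}\le G$. Also $W_{b_i,\tau}\ge p_\tau F_\tau$. Therefore

$$v_\tau\ge\frac{M_iF_\tau}{2G}>0 .$$

If $\tau<b$, then $F_\tau\ge20C_0\sqrt{\mu_j}$, and Theorem 2 on $[\tau,b]$ gives

$$F_b\le F_\tau+C_0\sqrt{\mu_j}\,\frac{v_b}{v_\tau}\le\frac{21}{20}F_\tau\frac{v_b}{v_\tau}.$$

The resulting bound on $F_b$ also holds when $\tau=b$. By (12) and the last two displays,

$$M_j=v_bp_bm_b\ge\frac{19}{20}\mu_jv_b\ge\frac{19}{21}w_j\frac{v_\tau}{F_\tau}\ge\frac{19}{42}\cdot\frac{M_iw_j}{G}.$$

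Finally, $42/19<2.22<\kappa$. $\square$

## 5 Selection by a random threshold

Put $D=\big(\sum_{j=0}^JB_j^{2/3}\big)^{3/2}$.

**Lemma 4.** *Some $k\in\{0,\dots,J\}$ satisfies*

$$M_k\ge e^{-12}\Big(1+\frac1{2D}\sum_{l>k}w_l\Big).$$

*Proof.* For $\lambda\in(0,D]$, keep block $0$ and every block with $w_j>\lambda$. Define

$$\psi(x)=\begin{cases}x/2,&0\le x\le1,\\[2pt] 1/2-\log x,&x>1.\end{cases}$$

Let $i<j$ be consecutive kept blocks, and let $X=\sum_{i<l<j}w_l$. Since $e^{r-1}\ge r$, the number $2\lambda e^{X/(2\lambda)-1}$ is at least $X$. It is also at least $\lambda/2$. Hence

$$B_i+B_j+X\le2\lambda e^{X/(2\lambda)-1}\Big(1+\frac{2B_i}\lambda\Big)\Big(1+\frac{2B_j}\lambda\Big).$$

As $2\kappa/e=e^{1/2}$, inequality (13) gives

$$\log\frac{M_i}{M_j}\le\sum_{i<l\le j}\psi\Big(\frac{w_l}\lambda\Big)+\log\Big(1+\frac{2B_i}\lambda\Big)+\log\Big(1+\frac{2B_j}\lambda\Big).$$

Let $k$ be the last kept block. Because $\lambda\le D$, we also have $\log\big(1+\sum_{l>k}w_l/(2D)\big)\le\sum_{l>k}\psi(w_l/\lambda)$. Adding these inequalities and using $M_0=1$, we obtain

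$$\log\frac{1+\sum_{l>k}w_l/(2D)}{M_k}\le\sum_{j=1}^J\psi\Big(\frac{w_j}\lambda\Big)+2\sum_{j=0}^J\log\Big(1+\frac{2B_j}\lambda\Big). \tag{14}$$

Now draw $\lambda$ from the density $\frac23D^{-2/3}\lambda^{-1/3}$ on $(0,D]$. For $w>0$,

$$\mathbb E\,\psi(w/\lambda)=\frac23\Big(\frac wD\Big)^{2/3}\int_{w/D}^\infty\psi(x)x^{-5/3}\,dx\le0 .$$

Indeed, $\psi$ changes sign once, from positive to negative, and the integral over the whole half-line is

$$\int_0^1\frac{x^{-2/3}}2\,dx+\int_1^\infty\Big(\frac12-\log x\Big)x^{-5/3}\,dx=\frac32+\frac34-\frac94=0 .$$

Terms with $w_j=0$ vanish. The same substitution gives

$$\mathbb E\log\Big(1+\frac{2B_j}\lambda\Big)\le\frac23\Big(\frac{B_j}D\Big)^{2/3}\int_0^\infty\log(1+2x)x^{-5/3}\,dx=\frac{2^{5/3}\pi}{\sqrt3}\Big(\frac{B_j}D\Big)^{2/3}.$$

The last coefficient is less than $6$, and $\sum_j(B_j/D)^{2/3}=1$. The right side of (14) thus has mean at most $12$, so it is at most $12$ for some $\lambda$. $\square$

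## 6 Proof of the theorem

Lemma 2 gives

$$1\le D=20C_0\Big(\sum_j\mu_j\Big)^{3/2}\le20C_0(80T)^{3/2}.$$

Take $k$ from Lemma 4, and put $X=\sum_{l>k}w_l\ge H_{b_k,T}$. By (10) with $a=b_k$, some Huber chain of dimension at most $T+1$ satisfies

$$f(x_T)-f(x_\star)\ge\frac{M_k^2}{4(1+X)}\ge\frac{e^{-24}\big(1+X/(2D)\big)^2}{4(2D+X)}\ge\frac{e^{-24}}{8D}\ge\frac c{T^{3/2}},$$

where $c=e^{-24}/(160\cdot80^{3/2}C_0)$.

For general $L$ and $R$, build this chain $f$ for the steps $L\eta_t$, and use the objective $x\mapsto LR^2f(x/R)$ with starting point $Re_1$. It is convex and $L$-smooth, with minimizer $0$. Its iterates under the steps $\eta_t$ are $R$ times the normalized ones, so the final error is multiplied by $LR^2$. This proves Theorem 1. $\square$
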